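\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsmath, amssymb, cite, enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Te}{T^{\mathrm{e}}}

\begin{document}

\title{\LARGE \bf Limits of the Threshold--Sampling Tradeoff in Event-Triggered Tracking Control over Delay-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the maximally allowable sampling period (MASP) of emulation-based periodic event-triggered tracking control can be enlarged. The setting is the delay-free case of the framework of Ren and Dimarogonas, where each of several asynchronous networks is described by a triggering threshold $\sigma$ and four constants from Lyapunov inequalities. We first derive a condition for input-to-state stability in terms of a planar differential equation. The resulting MASP is never below the known one, and is strictly larger whenever the threshold reduces the known one. Next, we prove that no larger MASP follows from these five numbers, provided that the growth constant $\bar{L}$ of the triggering function is nonnegative or the contraction factor $\lambda$ of the protocol is zero. For every longer period, we construct a planar system, with its reference at rest, that satisfies the inequalities and has a nonzero periodic solution. Finally, for $\bar{L}=\lambda=0$, we show that a small threshold reduces the best possible MASP by an amount of order $\sigma^{4/5}$, whereas the known bound loses an amount of order $\sigma^{1/2}$.
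\end{abstract}

\section{Introduction}
\label{sec-intro}

In event-triggered control, a measurement is transmitted only when the network-induced error exceeds a threshold \cite{Tabuada}. In periodic event-triggered control (PETC), this test is made only at sampling times \cite{Heemels, Borgers}. The designer thus has two parameters. A larger threshold is meant to save transmissions, and a longer sampling period saves measurements. Both use up the same stability margin, so one has to be traded against the other.

For nonlinear systems, this tradeoff is usually obtained by emulation \cite{NesicTeel}. Carnevale, Teel and Ne\v{s}i\'{c} \cite{Carnevale} bounded the transmission interval of a time-triggered network by means of a scalar Riccati equation. Wang, Postoyan, Ne\v{s}i\'{c} and Heemels \cite{Wang} extended this bound to PETC over several asynchronous networks, by adding a growth condition on the triggering function. Ren and Dimarogonas \cite{Ren} combined that design with the tracking framework of \cite{Postoyan}, and applied it to networked multi-agent systems (MAS) and distributed observers. In \cite{Wang, Ren}, the threshold is accounted for as if the scheduling protocol were less contractive. The maximally allowable sampling period (MASP) then falls quickly as the threshold grows; see \cite[Table I]{Ren}. Time-triggered bounds have been enlarged by using a minimal transmission interval \cite{Heijmans} or a known decay rate \cite{Hertneck}. All of these conditions are sufficient only. They do not tell how much of the loss caused by the threshold is unavoidable.

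In this paper, we address this question for delay-free networks. The first contribution is a larger MASP under the same assumptions and for the same event-triggered mechanism (ETM). The analysis in \cite{Wang, Ren} takes the maximum of a weighted squared error and the triggering function. We take a weighted sum instead, and construct its two weights backward in time along each solution. The weights obey a planar differential equation, and a skipped sample allows one weight to be exchanged for the other.

The second and main contribution is a matching family of counterexamples. Suppose that the growth constant of the triggering function is nonnegative, or that the contraction factor of the protocol is zero. Whenever the new condition fails, we construct a planar system with the same constants whose error does not converge, even with a constant sampling period and a reference at rest. Hence, in these cases, the tradeoff that the constants can guarantee is determined exactly. To the best of our knowledge, no converse of this kind was available for the designs in \cite{Wang, Ren}. The idea of turning the failure of a multiplier test into a destabilizing system by convex separation comes from robust control \cite{Megretski}, and the use of supply rates and storage functions goes back to \cite{Willems}. The difficulty here is that the ETM chooses between two kinds of jumps, so that the set of its signals is not convex.

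The paper proceeds as follows. Section \ref{sec-prelim} fixes the notation, Section \ref{sec-problem} states the problem, and Section \ref{sec-comparison} introduces the planar system. The main results are in Section \ref{sec-main}, followed by a numerical example in Section \ref{sec-example} and conclusions in Section \ref{sec-conclusion}. The proofs are collected in the appendices.

\section{Preliminaries}
\label{sec-prelim}

$|\cdot|$ is the Euclidean norm, $\langle\cdot,\cdot\rangle$ is the inner product, and $(r)_{+}:=\max\{r,0\}$. Inequalities between vectors are componentwise. The classes $\mathcal{K}_{\infty}$ and $\mathcal{KL}$ have their usual meaning. We abbreviate ``lower semicontinuous'' to lsc. For a map $G:[0,\infty)\to[0,\infty]$, $G^{n}$ is its $n$-th iterate, with $G(\infty):=\infty$. We use the following theorem of the alternative.

\begin{lemma}[\cite{Fan}]
\label{lem-fan}
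Let $f_{1},\ldots,f_{m}$ be real-valued concave functions on a convex subset $\mathcal{C}$ of a real vector space. If they are not simultaneously positive at any point of $\mathcal{C}$, then there exist $c_{1},\ldots,c_{m}\geq0$, not all zero, such that $\sum_{k}c_{k}f_{k}\leq0$ on $\mathcal{C}$.
\end{lemma}

\section{Problem Formulation}
\label{sec-problem}

In this section, we recall the closed-loop model and the assumptions of \cite{Ren} in their delay-free form, and then state the problem.

\subsection{Networked MAS and Decentralized ETMs}

The state $x$ of the agents, references and controllers contains the tracking error $\eta$. There are $N$ networks. The $i$-th network carries a local signal $z_{i}$, which is a function of $x$ and of time, and induces an error $e_{i}$. The vector $e=(e_{1},\ldots,e_{N})$ consists of a part $e_{\mathrm{a}}=(e^{1}_{\mathrm{a}},\ldots,e^{N}_{\mathrm{a}})$ to be regulated and of the errors $e_{\mathrm{r}},e_{\mathrm{f}}$ on the reference outputs and feedforward inputs. With the external disturbance $w$, we write $d:=(e_{\mathrm{r}},e_{\mathrm{f}},w)$. Between sampling times,
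\begin{equation}
\label{eqn-flow}
\dot{x}=f(t,x,e,w),\qquad \dot{e}=g(t,x,e,w),
\end{equation}
where $f,g$ are continuous. The case of a reference at rest is included by taking $x=\eta$, $e=e_{\mathrm{a}}$ and $d=w$.

The sampling times of the $i$-th network satisfy $t^{i}_{1}\in[0,T_{i}]$ and $\varepsilon\leq t^{i}_{j+1}-t^{i}_{j}\leq T_{i}$, where $\varepsilon>0$ and $T_{i}$ is the MASP. Different networks need not be synchronized. At $t^{i}_{j}$,
\begin{equation}
\label{eqn-jump}
(e_{i},\kappa_{i})^{+}=\begin{cases}
(h_{i}(\kappa_{i},e_{i}),\kappa_{i}+1), & W^{2}_{i}\geq\sigma_{i}\varphi_{i},\\
(e_{i},\kappa_{i}), & W^{2}_{i}<\sigma_{i}\varphi_{i}.
\end{cases}
\end{equation}
Here $h_{i}$ is the protocol, $\kappa_{i}$ counts transmissions, $\sigma_{i}>0$ is the threshold, and $W_{i},\varphi_{i}$ are given below. We call the first case a \emph{transmission} and the second a \emph{skip}. The next assumption collects \cite[Assumptions 6 and 7]{Ren}.

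\begin{assumption}
\label{asn-1}
There exist nonnegative locally Lipschitz functions $V(x)$, $W_{i}(\kappa_{i},e_{i})$, $\varphi_{i}(z_{i})$ with $\varphi_{i}(0)=0$, nonnegative continuous functions $H_{i}(x,e)$, $K_{i}(x,e,w)$, functions $\alpha,\alpha_{1},\alpha_{2}\in\mathcal{K}_{\infty}$, and constants $\mu,\theta,\gamma_{i}>0$, $L_{i}\geq0$, $\bar{L}_{i}\in\R$, $\lambda_{i}\in[0,1)$ such that $\alpha_{1}(|\eta|)\leq V\leq\alpha_{2}(|x|)$, $\alpha_{1}(|e^{i}_{\mathrm{a}}|)\leq W_{i}\leq\alpha_{2}(|e_{i}|)$, and
\begin{align}
\label{eqn-A1}
&W_{i}(\kappa_{i}+1,h_{i}(\kappa_{i},e_{i}))\leq\lambda_{i}W_{i}(\kappa_{i},e_{i})+\alpha(|d|),\\
\label{eqn-A2}
&\dot{W}_{i}\leq L_{i}W_{i}+H_{i}+\alpha(|d|),\\
\label{eqn-A3}
&\dot{\varphi}_{i}\leq\bar{L}_{i}\varphi_{i}+K_{i}+H^{2}_{i}+\alpha(|d|),\\
\label{eqn-A4}
&\dot{V}\leq-\mu V+\alpha(|d|)\nonumber\\
&\qquad+\textstyle\sum_{i}[(\gamma^{2}_{i}-\theta)W^{2}_{i}-H^{2}_{i}-K_{i}-\varphi_{i}].
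\end{align}
\end{assumption}

The dots denote derivatives along \eqref{eqn-flow}, and the inequalities are required almost everywhere in the state space. As usual, they then hold for almost all times along each solution \cite{TeelPraly}.

\begin{definition}
The system \eqref{eqn-flow}-\eqref{eqn-jump} is \emph{input-to-state stable (ISS)} if there exist $\beta\in\mathcal{KL}$ and $\bar{\alpha}\in\mathcal{K}_{\infty}$ such that, for all admissible sampling times and all solutions,
\[
|(\eta,e_{\mathrm{a}})(t)|\leq\beta(|(x,e,z)(0)|,t)+\bar{\alpha}\big(\textstyle\sup_{[0,t]}|d|\big).
\]
\end{definition}

\subsection{The Known Tradeoff}

We omit the index $i$ when only one network is concerned, and call $(L,\gamma,\lambda,\bar{L},\sigma)$ the \emph{data} of that network. In \cite{Wang, Ren}, one chooses $\rho>0$ with $\rho<\bar{\rho}:=1/\max\{1,\bar{L}+\gamma\}$ and sets
\begin{equation}
\label{eqn-rho}
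\bar{\lambda}:=\max\Big\{\lambda,\frac{\rho\gamma}{1-\rho\bar{L}}\Big\},\qquad \sigma:=\frac{\rho\bar{\lambda}}{\gamma}.
\end{equation}
The MASP is limited by the time that the solution to $\dot{\phi}=-2L\phi-\gamma(\phi^{2}+1)$ takes to go from $\bar{\lambda}^{-1}$ to $\bar{\lambda}$. This time is
\begin{equation}
\label{eqn-Te}
\Te:=\tau(\gamma/\bar{\lambda})-\tau(\gamma\bar{\lambda}),\quad
\tau(P):=\int^{P}_{0}\frac{dq}{\gamma^{2}+2Lq+q^{2}}.
\end{equation}
For $\bar{\lambda}=\lambda$, it equals the time-triggered bound of \cite{Carnevale}.

Our objective is to find the largest MASPs for which \emph{every} system satisfying Assumption \ref{asn-1} with given data is ISS. As in \eqref{eqn-Te}, the margins $\mu$ and $\theta$ are not part of the data and may be arbitrarily small.

\section{Development of Comparison System}
\label{sec-comparison}

We work with storage functions $PW^{2}+\nu\varphi$. Define
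\[
Q(P,\nu):=\gamma^{2}+2LP+\frac{P^{2}}{1-\nu},\qquad J(P,\nu):=\sigma P+\nu.
\]
In backward time $s$, the weights $\xi=(P,\nu)$ evolve by
\begin{equation}
\label{eqn-dual}
P'=Q(P,\nu),\qquad
\nu'=\begin{cases}\bar{L}\nu-1, & \nu>0,\\ 0, & \nu=0.\end{cases}
\end{equation}
Let $F_{s}(\xi)$ be the solution at time $s$ from $\xi=(P_{0},\nu_{0})\in[0,\infty)\times[0,1)$. Its second component is
\begin{equation}
\label{eqn-nu}
\nu(s)=e^{\bar{L}s}(\nu_{0}-\bar{\nu}_{s})_{+},\qquad \bar{\nu}_{s}:=\textstyle\int^{s}_{0}e^{-\bar{L}r}dr.
\end{equation}
Its first component is set to $\infty$ from its escape time on. Since $(-1/P)'\geq1/(1-\nu)$, $P$ escapes before $\nu$ can reach $1$. We extend $F_{s}$ to $\Xi:=[0,\infty)\times[0,1]$ by $F_{s}(P_{0},1):=\lim_{c\uparrow1}F_{s}(P_{0},c)$.

Given $T>0$, define two maps from $[0,\infty)$ to $(0,\infty]$:
\begin{align}
\Phi(a)&:=\min\{J(F_{T}(\xi)):\xi\in\Xi,\ J(\xi)=a\},\\
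\Theta(a)&:=J(F_{T}(\lambda^{2}a/\sigma,0)).
\end{align}
The map $\Phi$ describes a sampling interval that ends with a skip, and $\Theta$ one that ends with a transmission. The central condition of this paper is that some level is increased by neither map:
\begin{equation}
\label{eqn-C}
\exists\,a>0:\qquad \Phi(a)\leq a\quad\text{and}\quad\Theta(a)\leq a.
\end{equation}
Let $T^{\ast}$ be the supremum of all $T$ satisfying \eqref{eqn-C}, with $T^{\ast}:=0$ if there is none. Checking \eqref{eqn-C} amounts to a search over the initial point of \eqref{eqn-dual}. By the next lemma, this search is convex.

\begin{lemma}
\label{lem-basic}
The following statements hold.
\begin{enumerate}[i)]
\item The components of $F_{s}$ and the maps $\Phi,\Theta$ are nondecreasing, convex and lsc.
\item If \eqref{eqn-C} holds and $c\in(0,1)$, then it holds with $c\gamma^{2}$ in place of $\gamma^{2}$, and its first inequality is then witnessed by a point $\xi$ with $\nu_{0}<1$.
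\item If $\bar{L}\geq0$ and $\Phi(a)\leq a$ for some $a$, then $J(F_{T}(0,a'))\leq a'$ for some $a'\in(0,\min\{1,\bar{\nu}_{T}\}]$.
\end{enumerate}
\end{lemma}

Condition \eqref{eqn-C} involves only intervals of length $T$. The following lemma shows that it also covers shorter intervals and every order of skips and transmissions.

\begin{lemma}
\label{lem-invariant}
Let $\xi_{0}=(P_{0},\nu_{0})\in\Xi$ and $a:=J(\xi_{0})$ satisfy $\nu_{0}<1$, $J(F_{T}(\xi_{0}))\leq a$ and $\Theta(a)\leq a$. Then there exists $\nu_{\ast}\in[0,\nu_{0}]$ such that $\mathcal{R}:=\{(P,\nu)\in\Xi:J(P,\nu)\leq a,\ \nu\leq\nu_{\ast}\}$ has the following properties for each $s\in[0,T]$.
\begin{enumerate}[i)]
\item $F_{s}(\lambda^{2}P,\nu)\in\mathcal{R}$ for all $(P,\nu)\in\mathcal{R}$.
\item There exists $\hat{\xi}=(\hat{P},\hat{\nu})\in\Xi$ with $J(\hat{\xi})\geq a$, $\hat{\nu}\in[\nu_{\ast},\nu_{0}]$ and $F_{s}(\hat{\xi})\in\mathcal{R}$.
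\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{sec-appA}.

\section{Tracking Performance and Its Limits}
\label{sec-main}

In this section, we show that \eqref{eqn-C} is sufficient, then give the converse, and finally compare $T^{\ast}$ with $\Te$. The proofs are in Appendix \ref{sec-appB}.

\subsection{Enlarged Sampling Periods}

\begin{theorem}
\label{thm-1}
Consider the system \eqref{eqn-flow}-\eqref{eqn-jump} under Assumption \ref{asn-1}. If, for every $i$, the data of the $i$-th network satisfy \eqref{eqn-C} with $T=T_{i}$, then the system is ISS. In particular, it is ISS if $T_{i}<T^{\ast}_{i}$ for all $i$.
\end{theorem}

The weights used in the proof depend on future sampling times and decisions. They serve only in the analysis, and the ETM \eqref{eqn-jump} is unchanged.

\subsection{Matching Counterexamples}

\begin{theorem}
\label{thm-2}
Let the data and $T>0$ violate \eqref{eqn-C}. If both $\bar{L}<0$ and $\lambda>0$, assume in addition that one of the two inequalities in \eqref{eqn-C} has no solution by itself. Then there exists a time-invariant plant with state in $\R^{2}$, a continuous vector field and a continuously differentiable output $y$, with the following properties. When the held output $\hat{y}$ is fed back over one network and the reference is at rest,
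\begin{enumerate}[i)]
\item Assumption \ref{asn-1} holds with the given data, $z=y$, $d=0$, $W=|e|$ and a positive definite quadratic form $\varphi$;
\item with the constant sampling period $T$, there is a periodic solution with $|\eta|\equiv1$, so that the system is not ISS.
\end{enumerate}
The protocol can be taken as $h(e)=\lambda e$. If $\lambda=\sqrt{(\ell-1)/\ell}$ for an integer $\ell\geq2$, it can also be taken as the Try-Once-Discard (TOD) protocol \cite{Walsh} with $\ell$ nodes.
\end{theorem}

For $\lambda=0$, the protocol $h(e)=\lambda e$ is the ordinary sample-and-hold.

\begin{remark}
The counterexample extends to $N$ networks by adding decoupled agents $\dot{x}_{k}=-x_{k}$ with zero output, which satisfy Assumption \ref{asn-1} with any data. Suppose that each network has $\bar{L}_{i}\geq0$ or $\lambda_{i}=0$. Then, by Theorems \ref{thm-1}-\ref{thm-2}, the data guarantee ISS \emph{if and only if} every network satisfies \eqref{eqn-C}. Knowing that the clocks are periodic or synchronous does not enlarge this region. A larger MASP requires further information, such as the value of $\mu$ or linearity of the plant.
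\hfill$\square$
\end{remark}

\subsection{Comparison with the Known Tradeoff}

\begin{proposition}
\label{prop-1}
For all data, $T^{\ast}>0$ if and only if $\gamma^{2}\sigma<\max\{1,1-\bar{L}\}$. If $\sigma$ is given by \eqref{eqn-rho} with $\rho\in(0,\bar{\rho})$, then $T^{\ast}\geq\Te$, with equality if and only if $\bar{\lambda}=\lambda$.
\end{proposition}

Thus the bound \eqref{eqn-Te} is conservative whenever the threshold reduces it. The range of thresholds can also grow. For $\bar{L}>0$, \eqref{eqn-rho} requires $\gamma^{2}\sigma<\gamma/(\gamma+\bar{L})$, whereas the exact limit is $\gamma^{2}\sigma<1$.

The next result quantifies the gap for $\lambda=\bar{L}=0$, which is the case of \cite[Table I]{Ren}. Here $\sigma=\rho^{2}$, and $T_{0}:=\tau(\infty)$ is the time-triggered bound.

\begin{proposition}
\label{prop-2}
Let $\lambda=\bar{L}=0$, and let $P_{a}(s)$ be the first component of $F_{s}(0,a)$. Then \eqref{eqn-C} holds if and only if
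\begin{equation}
\label{eqn-simple}
\sigma P_{a}(T)\leq a\quad\text{for some } a\in(0,\min\{1,T\}].
\end{equation}
As $\sigma\downarrow0$,
\begin{equation}
\label{eqn-small}
T_{0}-T^{\ast}\sim\frac{5}{4}\Big(\frac{\gamma^{2}\sigma^{4}}{3}\Big)^{1/5},\qquad T_{0}-\Te\sim2\sqrt{\sigma}.
\end{equation}
As $\delta:=1-\gamma^{2}\sigma\downarrow0$,
\begin{equation}
\label{eqn-large}
T^{\ast}\sim\begin{cases}\delta/L, & L>0,\\ \sqrt{3\delta}/\gamma, & L=0,\end{cases}
\qquad \Te\sim\frac{\delta}{2(L+\gamma)},
\end{equation}
where the last relation assumes $\gamma\geq1$, so that $\Te$ is defined.
\end{proposition}

For $\gamma\geq1$, the ratio $T^{\ast}/\Te$ therefore tends to $2(1+\gamma/L)$ at the largest threshold, and is unbounded if $L=0$.

\begin{remark}
Propositions 1 and 2 of \cite{Ren} are printed with the requirement $\phi_{i}(T_{i})>0$, while the proof they refer to uses $\phi_{i}\in[\bar{\lambda}_{i},\bar{\lambda}^{-1}_{i}]$. We have followed the latter in \eqref{eqn-Te}. The printed requirement would allow periods up to $\tau(\gamma/\bar{\lambda})$, which does not tend to zero in the limit \eqref{eqn-large}. Hence it cannot be justified by Assumption \ref{asn-1} alone. We do not claim that our counterexample has the observer structure of those propositions.
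\hfill$\square$
\end{remark}

\section{Numerical Example}
\label{sec-example}

The estimation example of \cite{Ren} has two networks with $\lambda_{i}=\bar{L}_{i}=0$, $(L_{1},\gamma_{1})=(1.8142,1.7243)$ and $(L_{2},\gamma_{2})=(1.4,1.5045)$. Table \ref{tab-1} gives approximate values of $\Te$ from \eqref{eqn-Te} and of $T^{\ast}$ from \eqref{eqn-simple} for these data. No proof depends on these values. At $\rho=\bar{\rho}/2$, the MASP can be slightly more than doubled. As $\rho\uparrow\bar{\rho}$, the two ratios $T^{\ast}_{i}/\Te_{i}$ tend to about $3.90$ and $4.15$.

We also list the entries printed in \cite[Table I]{Ren}, which differ from the values that \eqref{eqn-Te} gives for these data. The entry $T_{2}=0.7550$ printed there for $\rho=0$ exceeds $T_{0}\approx0.6805$.

\begin{table}[!t]
\centering
\caption{Known and best possible MASPs}
\label{tab-1}
\begin{tabular}{c|c|c|c|c|c}
\hline
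$\rho_{i}/\bar{\rho}_{i}$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\ \hline
$\Te_{1}$ & 0.465 & 0.305 & 0.189 & 0.100 & 0.030\\
$T_{1}$ in \cite{Ren} & 0.478 & 0.363 & 0.251 & 0.145 & 0.046\\
$T^{\ast}_{1}$ & 0.557 & 0.497 & 0.412 & 0.282 & 0.105\\ \hline
$\Te_{2}$ & 0.559 & 0.369 & 0.229 & 0.121 & 0.036\\
$T_{2}$ in \cite{Ren} & 0.642 & 0.452 & 0.296 & 0.165 & 0.051\\
$T^{\ast}_{2}$ & 0.665 & 0.593 & 0.496 & 0.349 & 0.134\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec-conclusion}

We enlarged the MASP of periodic event-triggered tracking control over delay-free asynchronous networks, without changing the assumptions or the ETM. When $\bar{L}\geq0$ or $\lambda=0$, planar counterexamples show that the data allow no further enlargement.

Three questions are left open. The first is the exact tradeoff when $\bar{L}<0$ and $\lambda>0$, where our converse is only partial. The second is the exact tradeoff with transmission delays. The third is whether linear plants tolerate longer periods, since our counterexamples are nonlinear.

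\appendices

\section{Properties of the Comparison System}
\label{sec-appA}

\subsection{Proof of Lemma \ref{lem-basic}}

i) By \eqref{eqn-nu}, $\nu(s)$ is convex and nondecreasing in $\nu_{0}$. The function $Q$ is convex and nondecreasing on $[0,\infty)\times[0,1)$. Hence a convex combination of two solutions $P$ is a supersolution of the equation started from the combined initial point. The comparison principle gives convexity and monotonicity of $P(s)$ for $\nu_{0}<1$.

Where $P(s)$ is finite, it is continuous in the initial point. Where it is infinite, nearby solutions are arbitrarily large shortly before the escape time, and they increase afterwards. Thus $P(s)$ is lsc. These properties extend to $\Xi$ because $F_{s}(P_{0},\nu_{0})=\sup_{c<1}F_{s}(P_{0},c\nu_{0})$.

The map $\Theta$ inherits the three properties directly. The map $\Phi$ minimizes a convex lsc function over the compact level sets of the linear function $J$, so it is convex and lsc. It is nondecreasing because a minimizer can be scaled down.

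ii) Let tildes refer to the constant $c\gamma^{2}$. We have $\tilde{Q}(c\xi)\leq cQ(\xi)$, and by \eqref{eqn-nu} the second component started from $c\nu_{0}$ is at most $c\nu(s)$. By comparison, $\tilde{F}_{T}(c\xi)\leq cF_{T}(\xi)$ for $\nu_{0}<1$. Lower semicontinuity extends this to $\nu_{0}=1$. So if $a$ and $\xi$ witness \eqref{eqn-C}, then $ca$ and $c\xi$ witness the new condition.

iii) A minimizer $(P_{0},\nu_{0})$ in $\Phi(a)$ satisfies $\sigma(P(T)-P_{0})\leq\nu_{0}-\nu(T)$. Put $a':=\min\{\nu_{0},\bar{\nu}_{T}\}$. Since $\bar{L}\geq0$, \eqref{eqn-nu} gives $\nu_{0}-\nu(T)\leq a'$, and so $a'>0$. The solution from $(0,a')$ has second component zero at time $T$. Its first component is at most $P(T)-P_{0}$, because $Q$ is nondecreasing; for $\nu_{0}=1$, pass to the limit. Hence $J(F_{T}(0,a'))\leq a'$.

\subsection{Proof of Lemma \ref{lem-invariant}}

Write $\xi(s):=F_{s}(\xi_{0})$. Since $P$ increases strictly and $J(\xi(T))\leq J(\xi_{0})$, the second component must decrease. Hence $\bar{L}\nu_{0}<1$, and the second component of every solution starting at or below $\nu_{0}$ is nonincreasing. For $\nu\in[0,\nu_{0}]$, define the convex function
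\[
D(\nu):=\bar{L}\nu-1+\sigma Q((a-\nu)/\sigma,\nu).
\]
For $\nu>0$, this is the derivative of $J$ along \eqref{eqn-dual} on the line $J=a$. Once $\nu=0$, $J$ increases strictly. Taking a left derivative, we conclude that $D(\nu)\leq0$ wherever a solution meets the line $J=a$ coming from the region $J\geq a$.

Let $s_{\ast}\in[0,T]$ be maximal such that $J(\xi(s))\geq a$ on $[0,s_{\ast}]$, and let $\nu_{\ast}$ be the second component of $\xi(s_{\ast})$. Then $J(\xi(s_{\ast}))=a$. Moreover, $D(\nu_{\ast})\leq0$. If $s_{\ast}=T$, this is the preceding observation. If $s_{\ast}<T$, the right derivative of $J(\xi(s))$ at $s_{\ast}$ is nonpositive, which gives the same conclusion.

We claim the following.

\emph{$(\ast)$ A solution that starts in $\mathcal{R}$ and has $J\leq a$ at a time $s_{1}$ stays in $\mathcal{R}$ on $[0,s_{1}]$.}

Otherwise, it has $J>a$ at some time and returns to the line $J=a$ at a later time $s_{2}$. Then $D(\nu(s_{2}))\leq0$, and convexity gives $D\leq0$ on $[\nu(s_{2}),\nu_{\ast}]$. This means that $(a-\nu(s))/\sigma$ is a supersolution of the equation for $P$ on $[0,s_{2}]$. By comparison, $J\leq a$ on $[0,s_{2}]$, which is a contradiction.

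i) Each point of $\mathcal{R}$ is bounded above by a point of the segment from $\xi_{0}$ to $(a/\sigma,0)$. The function $(P,\nu)\mapsto J(F_{T}(\lambda^{2}P,\nu))$ is convex, nondecreasing, and at most $a$ at both ends of this segment. It is therefore at most $a$ on $\mathcal{R}$. Since $(\lambda^{2}P,\nu)\in\mathcal{R}$, the assertion follows from $(\ast)$.

ii) By $(\ast)$, $\xi(r)\in\mathcal{R}$ for all $r\in[s_{\ast},T]$. Take $\hat{\xi}:=\xi((s_{\ast}-s)_{+})$. Then $J(\hat{\xi})\geq a$, $\hat{\nu}\in[\nu_{\ast},\nu_{0}]$, and $F_{s}(\hat{\xi})=\xi(\max\{s,s_{\ast}\})\in\mathcal{R}$.

\section{Proofs of Main Results}
\label{sec-appB}

\subsection{Proof of Theorem \ref{thm-1}}

Inequality \eqref{eqn-A4} remains true if each $\gamma_{i}$ is decreased slightly and $\theta$ is halved. By Lemma \ref{lem-basic}-ii), we may thus assume that Lemma \ref{lem-invariant} applies to every network. Fix a solution and a time $\bar{t}$ in its domain. Below, $\alpha$ stands for $\alpha(|d|)$, and $C$ denotes constants that do not depend on the solution, the sampling times or $\bar{t}$.

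\textbf{Step 1: Backward Construction of the Weights.}
Fix a network. Its sampling times divide $[0,\bar{t}]$ into intervals of length at most $T$. On each interval, let $(P,\nu)$ solve \eqref{eqn-dual} in backward time, from a value assigned at the right endpoint.

For the last interval, assign $(0,0)$. By Lemma \ref{lem-invariant}-i), the value at its left endpoint lies in $\mathcal{R}$. Now suppose that the value just after a sampling time is $(P,\nu)\in\mathcal{R}$, and that the preceding interval has length $s$. Just before that time, assign $(\lambda^{2}P,\nu)$ if the sample is transmitted, and the point $\hat{\xi}$ of Lemma \ref{lem-invariant}-ii) if it is skipped. In both cases, the value at the left endpoint lies in $\mathcal{R}$, so the construction continues down to time $0$. Since $P$ increases in backward time, $0\leq P\leq a/\sigma$ and $0\leq\nu\leq\nu_{0}<1$ throughout.

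\textbf{Step 2: Decrease on the Flow.}
Let $S:=PW^{2}+\nu\varphi$. In forward time, $\dot{P}=-Q(P,\nu)$ and $\dot{\nu}\leq1-\bar{L}\nu$. Together with \eqref{eqn-A2}-\eqref{eqn-A3} and
\begin{equation}
\label{eqn-young}
2PWH\leq\frac{P^{2}W^{2}}{1-\nu}+(1-\nu)H^{2},
\end{equation}
this gives
\begin{equation}
\label{eqn-S}
\dot{S}\leq-\gamma^{2}W^{2}+H^{2}+K+\varphi+(2PW+1)\alpha.
\end{equation}
Choose $c\in(0,1)$ with $(1-c)\gamma^{2}_{i}\leq\theta/2$ for all $i$, and define $U:=V+\sum_{i}(cS_{i}+\chi W^{2}_{i})$ with $\chi>0$. From \eqref{eqn-A2}, \eqref{eqn-A4} and \eqref{eqn-S},
\begin{align*}
\dot{U}\leq{}&-\mu V-\textstyle\sum_{i}\big[\tfrac{\theta}{2}W^{2}_{i}+(1-c)(H^{2}_{i}+\varphi_{i})\big]\\
&+\textstyle\sum_{i}\big[2\chi W_{i}(L_{i}W_{i}+H_{i})+C(W_{i}+1)\alpha\big].
\end{align*}
The weights are bounded. For small $\chi$, Young's inequality therefore yields $\dot{U}\leq-\varpi U+C(\alpha+\alpha^{2})$ with a constant $\varpi>0$.

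\textbf{Step 3: Behavior at Jumps.}
At a skip, write
\[
S=J(P,\nu)\,W^{2}/\sigma+\nu\,(\varphi-W^{2}/\sigma).
\]
Here $\varphi-W^{2}/\sigma>0$. Neither $J(P,\nu)$ nor $\nu$ increases across the jump, by the choice of $\hat{\xi}$. Hence $U^{+}\leq U$.

At a transmission, let $P$ be the weight after the jump. Since $\chi(1-\lambda^{2})>0$, Young's inequality gives
\[
(cP+\chi)(\lambda W+\alpha)^{2}\leq(c\lambda^{2}P+\chi)W^{2}+C\alpha^{2}.
\]
By \eqref{eqn-A1}, $U^{+}\leq U+C\alpha^{2}$.

\textbf{Step 4: Convergence.}
The jumps of each network are at least $\varepsilon$ apart. Steps 2 and 3 thus give
\[
U(\bar{t})\leq e^{-\varpi\bar{t}}U(0)+C\textstyle\sup_{[0,\bar{t}]}(\alpha+\alpha^{2}).
\]
Finally, $V+\chi\sum_{i}W^{2}_{i}\leq U\leq V+C\sum_{i}(W^{2}_{i}+\varphi_{i})$. The bounds on $V$ and $W_{i}$ in Assumption \ref{asn-1}, with $\varphi_{i}$ continuous and $\varphi_{i}(0)=0$, now imply ISS.

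\subsection{Proof of Theorem \ref{thm-2}}

We first find periodic scalar signals with positive total supply (Steps 1-3), and then build a plant that generates them (Steps 4-5).

An \emph{arc} is a pair $(X,p)$ of positive $C^{1}$ functions on $[0,T]$, which stand for $W^{2}$ and $\varphi$. With $W:=\sqrt{X}$, its \emph{supply} is
\begin{equation}
\label{eqn-I}
\mathcal{I}:=\int^{T}_{0}\Big[\gamma^{2}X-p-\max\{(\dot{W}-LW)^{2}_{+},\,\dot{p}-\bar{L}p\}\Big]dt.
\end{equation}
The term $(\dot{W}-LW)^{2}_{+}=(\dot{X}-2LX)^{2}_{+}/(4X)$ is convex in $(X,\dot{X})$. Hence $\mathcal{I}$ is concave and positively homogeneous on the convex cone of arcs.

\textbf{Step 1: One Sampling Interval.}
Suppose that nonnegative vectors $\xi^{\mathrm{l}}=(P^{\mathrm{l}},\nu^{\mathrm{l}})$ and $\xi^{\mathrm{r}}=(P^{\mathrm{r}},\nu^{\mathrm{r}})$ satisfy
\begin{equation}
\label{eqn-one}
\mathcal{I}(X,p)+\langle\xi^{\mathrm{r}},(X,p)(T)\rangle\leq\langle\xi^{\mathrm{l}},(X,p)(0)\rangle
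\end{equation}
for all arcs. We show that $\xi^{\mathrm{r}}\in\Xi$ and $F_{T}(\xi^{\mathrm{r}})\leq\xi^{\mathrm{l}}$.

By mollification and dominated convergence, \eqref{eqn-one} extends to Lipschitz pairs with $X>0$ and $p\geq0$. Take $X\equiv1$, and let $p$ be zero except for a linear rise to $M$ on $[T-r,T]$. The left side of \eqref{eqn-one} is then at least $M(\nu^{\mathrm{r}}-1-(1+|\bar{L}|)r)$, and the right side is $P^{\mathrm{l}}$. Since $M$ and $r$ are arbitrary, $\nu^{\mathrm{r}}\leq1$. Lowering $\nu^{\mathrm{r}}$ preserves \eqref{eqn-one}, so by the definition of $F_{T}$ we may assume $\nu^{\mathrm{r}}<1$.

Let $s\leq T$ be such that $F_{s}(\xi^{\mathrm{r}})$ is finite. On $[T-s,T]$, put $(P,\nu)(t):=F_{T-t}(\xi^{\mathrm{r}})$ and
\[
\dot{W}=LW+H,\qquad H:=PW/(1-\nu).
\]
Let $p=0$ as long as $\nu=0$, and $\dot{p}=\bar{L}p+H^{2}$ while $\nu>0$. Then \eqref{eqn-young} is an equality, and the integrand in \eqref{eqn-I} equals
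\[
\gamma^{2}X-p-H^{2}=-\tfrac{d}{dt}(PX+\nu p).
\]
Take $(X,p)\equiv(1,0)$ on $[0,T-s]$, where the integrand is positive. By \eqref{eqn-one}, the first component of $F_{s}(\xi^{\mathrm{r}})$ is at most $P^{\mathrm{l}}$. Hence there is no escape, and this bound holds for $s=T$. If the second component of $F_{T}(\xi^{\mathrm{r}})$ is positive, then $\nu>0$ throughout and $p(0)$ can be chosen freely. Letting $p(0)\to\infty$ shows that this component is at most $\nu^{\mathrm{l}}$.

\textbf{Step 2: Cycles and Their Multipliers.}
A \emph{pattern} labels each $j$ modulo $m$ as a skip or a transmission. If $\lambda=0$, only skips are used. A \emph{positive cycle} for a pattern is a family of arcs $(X_{j},p_{j})$, indexed modulo $m$, such that $\sum_{j}\mathcal{I}(X_{j},p_{j})>0$ and
\begin{subequations}
\label{eqn-cycle}
\begin{align}
p_{j+1}(0)&<p_{j}(T) &&\text{for all } j,\label{eqn-ca}\\
X_{j+1}(0)&<\min\{X_{j}(T),\sigma p_{j}(T)\} &&\text{at skips},\label{eqn-cb}\\
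X_{j+1}(0)&<\lambda^{2}X_{j}(T) &&\text{at transmissions}.\label{eqn-cc}
\end{align}
\end{subequations}

Suppose that a pattern has no positive cycle. Apply Lemma \ref{lem-fan}, treating \eqref{eqn-cb} as two linear inequalities. Arcs that start small and end large satisfy \eqref{eqn-cycle}. Hence the multiplier of the total supply is positive, and we normalize it to $1$. Denote the multiplier of \eqref{eqn-ca} by $\nu_{j}$, those of \eqref{eqn-cb} by $P_{j}$ and $q_{j}$, and that of \eqref{eqn-cc} by $P_{j}$. Define
\begin{align*}
\xi^{\mathrm{r}}_{j}&:=(P_{j},\nu_{j}+\sigma q_{j}), & \xi^{\mathrm{l}}_{j+1}&:=(P_{j}+q_{j},\nu_{j})
\end{align*}
at a skip, and $\xi^{\mathrm{r}}_{j}:=(\lambda^{2}P_{j},\nu_{j})$, $\xi^{\mathrm{l}}_{j+1}:=(P_{j},\nu_{j})$ at a transmission.

The inequality from Lemma \ref{lem-fan} is the sum over $j$ of the inequalities \eqref{eqn-one} for $\xi^{\mathrm{l}}_{j},\xi^{\mathrm{r}}_{j}$. The arcs can be scaled independently, so each of these inequalities holds separately. By Step 1, $\xi^{\mathrm{r}}_{j}\in\Xi$ and $F_{T}(\xi^{\mathrm{r}}_{j})\leq\xi^{\mathrm{l}}_{j}$.

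Let $a_{j}:=J(\xi^{\mathrm{l}}_{j})$, and let $b_{j}\leq a_{j}$ be $\sigma$ times the first component of $\xi^{\mathrm{l}}_{j}$. At a skip, $J(\xi^{\mathrm{r}}_{j})=a_{j+1}$. At a transmission, $\xi^{\mathrm{r}}_{j}\geq(\lambda^{2}b_{j+1}/\sigma,0)$. Therefore, these finite numbers satisfy
\begin{equation}
\label{eqn-rec}
\begin{aligned}
a_{j}&\geq\Phi(a_{j+1}) &&\text{at skips},\\
b_{j}&\geq\Theta(b_{j+1}) &&\text{at transmissions}.
\end{aligned}
\end{equation}

\textbf{Step 3: Existence of a Positive Cycle.}
Suppose that no pattern has a positive cycle. The pattern with a single skip gives an $a$ with $\Phi(a)\leq a$. If $\lambda=0$, then $\Theta(a)=\Phi(0)\leq\Phi(a)$, so \eqref{eqn-C} holds, which is a contradiction.

Let $\lambda>0$. The pattern with a single transmission gives a $b$ with $\Theta(b)\leq b$. Both inequalities in \eqref{eqn-C} are thus solvable separately, so the hypotheses force $\bar{L}\geq0$. Since $P'\geq P^{2}$, both $\Phi$ and $\Theta$ are infinite for large arguments. By Lemma \ref{lem-basic}-i),
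\[
\{a:\Phi(a)\leq a\}=[a_{-},a_{+}],\quad\{b:\Theta(b)\leq b\}=[b_{-},b_{+}]
\]
are compact intervals. They are disjoint because \eqref{eqn-C} fails.

By lower semicontinuity, a finite limit of an increasing sequence of iterates of $\Phi$ lies in $[a_{-},a_{+}]$. Hence $\Phi^{n}(0)\uparrow a_{-}$, and for each $a>a_{+}$ we have $\Phi^{n}(a)=\infty$ for all large $n$. The same holds for $\Theta$ and $b_{\pm}$.

Consider the pattern with skips at $j=1,\ldots,n$ and transmissions at $j=n+1,\ldots,2n$. By \eqref{eqn-rec},
\[
a_{1}\geq\Phi^{n}(b_{n+1}),\qquad b_{n+1}\geq\Theta^{n}(b_{1}).
\]

\emph{Case 1: $b_{-}>a_{+}$.} Then $a_{1}\geq\Phi^{n}(\Theta^{n}(0))=\infty$ for large $n$, which is a contradiction.

\emph{Case 2: $a_{-}>b_{+}$.} By Lemma \ref{lem-basic}-iii), $a_{-}\leq\bar{\nu}_{T}$. Since $J(\xi^{\mathrm{r}}_{1})=a_{2}\geq\Phi^{n-1}(0)$, we can scale $\xi^{\mathrm{r}}_{1}$ down to a point $\xi$ with $J(\xi)=\Phi^{n-1}(0)\leq\bar{\nu}_{T}$. The second component of $F_{T}(\xi)$ vanishes by \eqref{eqn-nu}. Hence $b_{1}\geq J(F_{T}(\xi))\geq\Phi^{n}(0)$. It follows that $b_{n+1}\geq\Theta^{n}(\Phi^{n}(0))=\infty$ for large $n$, which is again a contradiction.

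\textbf{Step 4: From a Cycle to Network Signals.}
Fix a positive cycle of length $m$. A transmission with $X_{j}(T)\leq\sigma p_{j}(T)$ also satisfies \eqref{eqn-cb}, and we relabel it as a skip. The remaining transmissions then have $X_{j}(T)>\sigma p_{j}(T)$.

For the protocol $h(e)=\lambda e$, let $\omega_{\ast}$ be a unit vector in $\R^{2}$. The TOD protocol resets the error of a node of largest norm. For this protocol, let $\omega_{\ast}\in\R^{\ell}$ be a unit vector near $(1,\ldots,1)/\sqrt{\ell}$ whose first entry is strictly the largest. In both cases, $\lambda':=|h(\omega_{\ast})|$ can be made so close to $\lambda$ that \eqref{eqn-cc} holds with $\lambda'$.

Concatenate the arcs into $mT$-periodic functions $W=\sqrt{X}$ and $p$. Modify them within distance $r$ of each junction, so that they are constant on each side of it, with the following values:
\begin{itemize}
\item $p=p_{j}(T)$ on both sides;
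\item $W^{2}=X_{j+1}(0)$ on both sides of a skip;
\item $W^{2}=X_{j}(T)$ before, and $W^{2}=\lambda'^{2}X_{j}(T)$ after, a transmission.
\end{itemize}
By \eqref{eqn-cycle}, joining these values to the arcs requires only decreases, or increases of size $O(r)$. The modified functions can thus be taken positive, bounded and $C^{1}$ between junctions, with derivatives bounded \emph{from above} uniformly in $r$. The integrand in \eqref{eqn-I} stays bounded, so the total supply remains positive for small $r$.

Choose a unit vector function $\omega(t)$ with $\omega(t+mT)=-\omega(t)$, which is $C^{1}$ between junctions and constant on each side of each junction. Let it be continuous at skips and jump from $\pm\omega_{\ast}$ to $\pm h(\omega_{\ast})/\lambda'$ at transmissions. This is possible because the unit sphere is connected. Then $E_{1}:=W\omega$ is continuous at skips and jumps to $h(E_{1})$ at transmissions. Its derivative between jumps extends to a continuous antiperiodic function. Hence $-\dot{E}_{1}$ has a $C^{1}$ primitive $Y_{1}$ of period $\Pi:=2mT$.

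Add the scalar signal $Y_{0}:=c\sqrt{p}$ with $c>0$, assigned to the first node in the TOD case. Its error obeys $\dot{E}_{0}=-\dot{Y}_{0}$ and is multiplied at transmissions by $\lambda$ or by $0$, depending on the protocol. This equation has a periodic solution proportional to $c$. Indeed, its period map is an affine contraction if there is a transmission, and otherwise we take $E_{0}=-Y_{0}$. Define
\[
Y:=(Y_{0},Y_{1}),\quad E:=(E_{0},E_{1}),\quad\varphi(y):=y^{2}_{0}/c^{2}+c|y_{1}|^{2}.
\]
As $c\downarrow0$, we have $|E|\to W$ and $\varphi(Y)\to p$ in $C^{1}$ on each sampling interval. For small $c$, the strict triggering inequalities, the node selected by TOD and the positivity of the supply are all preserved.

Fix such a $c$, and from now on write $p:=\varphi(Y)$. We have obtained $\Pi$-periodic signals with $\dot{E}=-\dot{Y}$ that obey \eqref{eqn-jump} at the times $jT$. The signal $E$ is bounded away from zero, and $(|E|^{2},p)$ has positive total supply.

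\textbf{Step 5: Construction of the Plant.}
The piecewise continuous functions
\[
H_{\min}:=(\tfrac{d}{dt}|E|-L|E|)_{+},\quad K_{\min}:=(\dot{p}-\bar{L}p-H^{2}_{\min})_{+}
\]
are such that $H^{2}_{\min}+K_{\min}$ equals the maximum in \eqref{eqn-I}. Choose smooth $\Pi$-periodic functions $H_{0}>H_{\min}$ and $K_{0}>K_{\min}$ close to them in $L^{2}$, and a small $\theta>0$. Then $(\gamma^{2}-\theta)|E|^{2}-H^{2}_{0}-K_{0}-p$ has positive mean. Hence there is a smooth $\Pi$-periodic function $v$ with
\begin{equation}
\label{eqn-v}
\dot{v}<(\gamma^{2}-\theta)|E|^{2}-H^{2}_{0}-K_{0}-p.
\end{equation}
We take all of these strict inequalities with a uniform margin.

Let $\mathcal{O}$ be the closure of the graph of $E$, with time taken modulo $\Pi$. It is compact and does not meet $\{e=0\}$. By continuity, there exists $r_{0}\in(0,1)$ such that
\begin{equation}
\label{eqn-tube}
-\langle\hat{e}/|\hat{e}|,\dot{Y}(\vartheta)\rangle\leq L|\hat{e}|+H_{0}(\vartheta)-r_{0}
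\end{equation}
whenever $(\vartheta,\hat{e})$ is within distance $r_{0}$ of $\mathcal{O}$.

For $x\in\R^{2}\setminus\{0\}$, let $A:=|x|^{2}$, and write the polar angle of $x$ as $2\pi\vartheta/\Pi$. Put $\bar{H}:=1+\max|\dot{Y}|+\max H_{0}$. For a large constant $M$, set $\mu:=M^{-2}$ and
\begin{align*}
y&:=AY(\vartheta),\quad V:=(M+v(\vartheta))A^{2},\quad K:=K_{0}(\vartheta)A^{2},\\
H&:=A\min\Big\{\bar{H},\ H_{0}(\vartheta)+\frac{\bar{H}}{r_{0}}\operatorname{dist}\big((\vartheta,e/A),\mathcal{O}\big)\Big\},\\
k&:=\frac{\big(\dot{v}(\vartheta)A^{2}+\mu V+H^{2}+K+\varphi(y)-(\gamma^{2}-\theta)|e|^{2}\big)_{+}}{2V}.
\end{align*}
All of these are set to zero at $x=0$. Note that $AH_{0}\leq H\leq A\bar{H}$, and that $0\leq k\leq C/M$ with $C$ independent of $M$. Choose $M$ so large that $M+v\geq1$, that $k\max|Y|\leq r_{0}$, and that $\mu(M+v)$ is below the margin in \eqref{eqn-v}.

The plant, with input $u$ and output $y$, is
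\begin{equation}
\label{eqn-plant}
\dot{x}=\frac{2\pi}{\Pi}\begin{bmatrix}0&-1\\1&0\end{bmatrix}x-\frac{1}{2}\,k(x,u-y)\,x.
\end{equation}
Its vector field is continuous, because $k$ is bounded, and continuous for $x\neq0$. The functions $y$ and $V$ are $C^{1}$, being homogeneous in $x$ of degrees two and four. The functions $H$ and $K$ are continuous. With $u=\hat{y}$ and $e=\hat{y}-y$, the flow is
\[
\dot{\vartheta}=1,\qquad\dot{A}=-kA,\qquad\dot{e}=-A\big(\dot{Y}(\vartheta)-kY(\vartheta)\big).
\]

We verify Assumption \ref{asn-1} with $\eta=x$ and $W=|e|$. The bounds on $V$ and $W$ are clear, and both protocols satisfy \eqref{eqn-A1}. At $x=0$, \eqref{eqn-A2}-\eqref{eqn-A4} are trivial. Let $x\neq0$.
\begin{itemize}
\item If $(\vartheta,e/A)$ is within distance $r_{0}$ of $\mathcal{O}$, then \eqref{eqn-tube} gives $\dot{W}\leq LW+AH_{0}\leq LW+H$. Otherwise, $H=A\bar{H}\geq|\dot{e}|$. This proves \eqref{eqn-A2}.
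\item Since $\varphi(y)=A^{2}p(\vartheta)$ and $k\geq0$, we have $\dot{\varphi}\leq A^{2}\dot{p}(\vartheta)\leq\bar{L}\varphi+K+H^{2}$. This is \eqref{eqn-A3}.
\item We have $\dot{V}=\dot{v}(\vartheta)A^{2}-2kV$, so \eqref{eqn-A4} follows from the definition of $k$.
\end{itemize}

Finally, if $(\vartheta,e/A)\in\mathcal{O}$, then $H=AH_{0}$, and \eqref{eqn-v} gives $k=0$. Hence $A\equiv1$, $\vartheta=t$, $e=E(t)$ satisfies the flow equations. By Step 4, it also satisfies \eqref{eqn-jump} at the times $jT$. This is the required periodic solution.

\subsection{Proof of Proposition \ref{prop-1}}

If $\Phi(a)\leq a$, then a minimizer satisfies
\[
\sigma\gamma^{2}T<\sigma(P(T)-P_{0})\leq\nu_{0}-\nu(T)\leq T\max\{1,1-\bar{L}\}.
\]
Conversely, let $\gamma^{2}\sigma<\max\{1,1-\bar{L}\}$, and choose $a\in(0,1)$ with $\gamma^{2}\sigma<1-\bar{L}a$. Then $J(F_{s}(0,a))$ has a negative derivative at $s=0$, and $\Theta(a)\to\lambda^{2}a$ as $T\downarrow0$. So \eqref{eqn-C} holds for small $T$.

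Now let $\sigma$ be given by \eqref{eqn-rho}, and take $T=\Te$. Let $B'=Q(B,0)$ with $B(0)=\gamma\bar{\lambda}$, so that $B(T)=\gamma/\bar{\lambda}=\rho/\sigma$. Write $(P,\nu)(s):=F_{s}(0,\rho)$ and $\bar{P}:=(1-\nu/\rho)B$. By convexity of $Q$,
\[
Q(\bar{P},\nu)\leq(1-\nu/\rho)Q(B,0)+\nu\gamma^{2}/\rho.
\]
While $\nu>0$, it follows that
\[
\rho\,\big(\bar{P}'-Q(\bar{P},\nu)\big)\geq(1-\bar{L}\nu)\gamma\bar{\lambda}-\nu\gamma^{2}.
\]
The right side is affine in $\nu$, positive at $0$, and nonnegative at $\rho$ by \eqref{eqn-rho}. Hence $\bar{P}$ is a strict supersolution while $0<\nu<\rho$, and a solution afterwards. Therefore $P(T)<\bar{P}(T)$, which gives $\Phi(\rho)<\rho$.

Moreover, $\lambda^{2}\rho/\sigma\leq B(0)$, so $\Theta(\rho)\leq\rho$. Thus $T^{\ast}\geq\Te$. If $\lambda<\bar{\lambda}$, then both inequalities in \eqref{eqn-C} are strict, and $T^{\ast}>\Te$ by continuity.

Let $\lambda=\bar{\lambda}$. For any $T$, the inequality $\Theta(\sigma b)\leq\sigma b$ means $T\leq\tau(b)-\tau(\lambda^{2}b)$. The derivative of the right side has the sign of $\gamma^{2}-\lambda^{2}b^{2}$. Its maximum is attained at $b=\gamma/\lambda$ and equals $\Te$. Hence $T^{\ast}=\Te$.

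\subsection{Proof of Proposition \ref{prop-2}}

For $\lambda=0$, we have $\Theta\equiv\Phi(0)\leq\Phi$. For $\bar{L}=0$, we have $\bar{\nu}_{T}=T$. The equivalence of \eqref{eqn-C} and \eqref{eqn-simple} thus follows from Lemma \ref{lem-basic}-iii).

Along the solution from $(0,a)$, $\nu(s)=(a-s)_{+}$. If $a\leq T$ and $P_{a}(T)<\infty$, differentiating $\tau(P_{a}(s))$ gives $\tau(P_{a}(T))=T+R(a)$, where
\[
R(a):=\int^{a}_{0}\frac{a-s}{1-a+s}\,\frac{P_{a}(s)^{2}}{Q(P_{a}(s),0)}\,ds.
\]
Hence the inequality in \eqref{eqn-simple} reads
\begin{equation}
\label{eqn-loss}
T_{0}-T\geq\big(T_{0}-\tau(a/\sigma)\big)+R(a).
\end{equation}
The function $R$ is positive and increasing. As $a\downarrow0$, $P_{a}(s)\sim\gamma^{2}s$ uniformly on $(0,a]$, so $R(a)\sim\gamma^{2}a^{4}/12$. Also, $T_{0}-\tau(q)\sim1/q$ as $q\to\infty$.

The right side of \eqref{eqn-loss} can tend to zero only if $a\to0$ and $\sigma/a\to0$. It is then equivalent to $\sigma/a+\gamma^{2}a^{4}/12$. This expression has its minimum $\frac{5}{4}(\gamma^{2}\sigma^{4}/3)^{1/5}$ at $a=(3\sigma/\gamma^{2})^{1/5}$, which is admissible for small $\sigma$. This proves the first relation in \eqref{eqn-small}.

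Next, \eqref{eqn-simple} implies $\sigma\leq T/\tau^{-1}(T)$, and this quotient decreases strictly from $\gamma^{-2}$. So $T^{\ast}\to0$ as $\delta\downarrow0$. Uniformly in $a\leq T$, as $T\downarrow0$,
\[
\frac{P_{a}(T)}{\gamma^{2}T}=\begin{cases}1+LT+O(T^{2}), & L>0,\\ 1+\gamma^{2}T^{2}/3+O(T^{3}), & L=0.\end{cases}
\]
Using $a=T$ for sufficiency and $a\leq T$ for necessity, \eqref{eqn-simple} becomes $\delta\geq LT+O(T^{2})$ or $\delta\geq\gamma^{2}T^{2}/3+O(T^{3})$, respectively. This proves the first relation in \eqref{eqn-large}.

Both relations for $\Te$ follow by expanding $\Te=\tau(1/\sqrt{\sigma})-\tau(\gamma^{2}\sqrt{\sigma})$.

\begin{thebibliography}{99}

\bibitem{Tabuada}
P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 9, 2007.

\bibitem{Heemels}
W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 4, 2013.

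\bibitem{Borgers}
D. P. Borgers, R. Postoyan, A. Anta, P. Tabuada, D. Ne\v{s}i\'{c}, and W. P. M. H. Heemels, ``Periodic event-triggered control of nonlinear systems using overapproximation techniques,'' \emph{Automatica}, vol. 94, 2018.

\bibitem{NesicTeel}
D. Ne\v{s}i\'{c} and A. R. Teel, ``Input-output stability properties of networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 10, 2004.

\bibitem{Carnevale}
D. Carnevale, A. R. Teel, and D. Ne\v{s}i\'{c}, ``A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 5, 2007.

\bibitem{Wang}
W. Wang, R. Postoyan, D. Ne\v{s}i\'{c}, and W. P. M. H. Heemels, ``Periodic event-triggered control for nonlinear networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 2, 2020.

\bibitem{Ren}
W. Ren and D. V. Dimarogonas, ``Event-triggered tracking control of networked multi-agent systems,'' arXiv:2202.10752, 2022.

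\bibitem{Postoyan}
R. Postoyan, N. van de Wouw, D. Ne\v{s}i\'{c}, and W. P. M. H. Heemels, ``Tracking control for nonlinear networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.

\bibitem{Heijmans}
S. H. J. Heijmans, R. Postoyan, D. Ne\v{s}i\'{c}, and W. P. M. H. Heemels, ``Computing minimal and maximal allowable transmission intervals for networked control systems using the hybrid systems approach,'' \emph{IEEE Control Syst. Lett.}, vol. 1, no. 1, 2017.

\bibitem{Hertneck}
M. Hertneck and F. Allg\"{o}wer, ``A simple approach to increase the maximum allowable transmission interval,'' \emph{IFAC-PapersOnLine}, vol. 54, 2021.

\bibitem{Megretski}
A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 3, no. 3, 1993.

\bibitem{Willems}
J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, 1972.

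\bibitem{Fan}
K. Fan, I. Glicksberg, and A. J. Hoffman, ``Systems of inequalities involving convex functions,'' \emph{Proc. Amer. Math. Soc.}, vol. 8, 1957.

\bibitem{TeelPraly}
A. R. Teel and L. Praly, ``On assigning the derivative of a disturbance attenuation control Lyapunov function,'' \emph{Math. Control Signals Syst.}, vol. 13, 2000.

\bibitem{Walsh}
G. C. Walsh, H. Ye, and L. G. Bushnell, ``Stability analysis of networked control systems,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 10, no. 3, 2002.

\end{thebibliography}

\end{document}
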